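# A Short Proof of a Corrected Global Convergence Theorem for a Trust-Region Algorithm without Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's 1995 convergence theorem asserts that a trust-region algorithm of Byrd–Omojokun type drives a stationarity measure to zero along a subsequence, under smoothness and boundedness assumptions alone. We show by an example in two variables that the theorem is false as stated. We then give a short, self-contained proof of a corrected theorem, under the same assumptions and the usual convention that a rejection shrinks the radius by at least a fixed factor. The stated conclusion holds unless the penalty parameter tends to infinity and the constraint violation tends to a positive limit. The same proof gives the conclusion with no exception when one term is added to the formula for the normal radius.

**Key Words.** Equality constraints, trust regions, global convergence, rank deficiency, counterexample.

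## 1 Introduction

This paper concerns the problem
$$
\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad C(x)=0,
$$
where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth. The $n\times m$ matrix $\nabla C$ of constraint gradients may have any rank.

El-Alem (Ref. 1) studied an algorithm for (EQ) that combines the Byrd–Omojokun step (Ref. 2) with the merit function $f+r\|C\|^2$. His main result, Theorem 5.8, states that Assumptions (A1)–(A3) of Section 4 imply
$$
\liminf_{k\to\infty}\big(\|Z_k^T\nabla f_k\|+\|\nabla C_kC_k\|\big)=0, \tag{1}
$$
where the columns of $Z_k$ form a basis of the null space of $\nabla C_k^T$. For the proofs of this theorem and of Lemma 5.5, which bounds the penalty parameters $r_k$, the reader is sent to the full-rank theory of Dennis, El-Alem, and Maciel (Ref. 3).

Later theories without linear independence allow additional outcomes, such as approaching an infeasible stationary point of $\|C\|^2$ (Refs. 4–6). Rank deficiency has also been treated for stochastic and noisy problems (Refs. 7–9). In the recent Ref. 8, for example, the optimality guarantee without a constraint qualification requires a bounded penalty parameter.

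Our aim is a simpler proof of (1). **The theorem cannot be proved as stated, because it and Lemma 5.5 of Ref. 1 are both false.** For the algorithm as specified in Section 2, and under (A1)–(A3), we establish the following.

* For the original algorithm, (1) holds unless $r_k\to\infty$ and $\|C_k\|$ tends to a positive limit (Theorem 5.3(i)).
* This exception cannot be deleted (Theorem 6.1). We know of no earlier counterexample.
* With one extra term in the normal radius, (1) holds without exception (Theorem 5.3(ii)).

No result is imported from the references, but several ideas are. The Cauchy estimates go back to Powell (Ref. 10). Dividing the merit function by $r_k$ is a device used by Byrd, Gilbert, and Nocedal (Ref. 6; see also Ref. 9). The closest argument is that of Ref. 3. From it we take the observation that a relatively small normal step cannot raise the penalty parameter, and the idea of examining the rejected trials that precede an increase.

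The simplification comes from the order of the argument. We first obtain $\nabla C_kC_k\to0$ from a telescoping sum, with no bound on $r_k$. After that, a single rejected trial per iteration yields the theorem.

Norms are Euclidean, and a subscript $k$ on a function indicates its value at the iterate $x_k$. We put
$$
g_k=\nabla f_k,\qquad a_k=\|\nabla C_kC_k\|,\qquad z_k=\|Z_k^Tg_k\|,
$$
with $z_k=0$ if the null space is trivial. We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le KY$ for a constant $K>0$. This constant may depend on the run, but not on the iteration or the trial.

Sections 2 and 3 specify the algorithm, and Section 4 lists the assumptions. Section 5 contains the convergence proof and Section 6 the counterexample. Section 7 closes with some remarks.

## 2 Description of the Algorithm

An iteration consists of one or more trials, the last of which is accepted. The parameters are
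$$
\tau,\alpha_1\in(0,1),\quad \alpha_2>1,\quad 0<\eta_1<\eta_2<1,\quad b,\rho>0,\quad 0<\Delta_{\min}\le\Delta_{\max}.
$$

### 2.1 Computing a Trial Step

A trial with radius $\Delta$ uses the normal radius
$$
\delta=\min\{\tau\Delta,\ ba_k\}. \tag{R1}
$$
We call this the original rule. The corresponding display, (5) of Ref. 1, is missing from the copy available to us. We have reconstructed it from inequalities (20) and (24) there and from the accompanying text, which redefines the radius $\tau\Delta$ so that the normal step has length at most $ba_k$.

We also consider the modified rule
$$
\delta=\min\{\tau\Delta,\ ba_k,\ ba_k\Delta/\Delta_{\min}\}. \tag{R2}
$$
The two rules agree when $\Delta\ge\Delta_{\min}$. Scaling a radius by a stationarity measure is familiar from unconstrained optimization (see Ref. 11).

Given a symmetric matrix $H_k$, define
$$
q(s)=g_k^Ts+\tfrac12s^TH_ks,\qquad N(s)=\|C_k\|^2-\|C_k+\nabla C_k^Ts\|^2 .
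$$
The normal step $v$ maximizes $N(v)$ over $\|v\|\le\delta$. If $Z_k^T(g_k+H_kv)=0$, then $u=0$. Otherwise, $u$ minimizes $q(v+Z_ku)$ over $\|u\|^2\le\Delta^2-\|v\|^2$. The trial step is $s=v+Z_ku$. We abbreviate $q=q(s)$ and $N=N(s)=N(v)\ge0$.

### 2.2 Penalty Parameter

A trial starts with $r=r_{k-1}$, where $r_{-1}=1$. If $2q\ge rN$, then $r$ is increased to $2q/N+\rho$. After this update,
$$
r\ge r_{k-1}\ge 1,\qquad rN\ge2q. \tag{2}
$$
The value used in the accepted trial is $r_k$. All our proofs also apply if an increase made in a rejected trial is retained.

### 2.3 Testing a Trial Step

The actual and predicted reductions are
$$
A=f_k-f(x_k+s)+r\big(\|C_k\|^2-\|C(x_k+s)\|^2\big),\qquad P=rN-q .
$$
By (2), $P\ge rN/2$. The trial is accepted if $A\ge\eta_1P$. We write $A_k$ and $P_k$ for the reductions in the accepted trial.

### 2.4 Updating the Trust-Region Radius

After an acceptance, the radius becomes $\max\{\Delta,\Delta_{\min}\}$ if $A<\eta_2P$, and $\min\{\Delta_{\max},\max\{\Delta_{\min},\alpha_2\Delta\}\}$ otherwise. After a rejection, it becomes
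$$
\Delta^+=\alpha_1\|s\| .
$$
Ref. 1 treats this as a reduction. We make that convention explicit: $\Delta^+\le\kappa\Delta$ for a fixed $\kappa<1$. It holds with $\kappa=\alpha_1$ whenever $\|s\|\le\Delta$, for instance when $Z_k$ is orthonormal and $v$ is the maximizer of least norm.

Thus every radius is at most $\Delta_{\max}$, and every iteration starts with a radius of at least $\Delta_{\min}$.

## 3 Trust-Region Algorithm

The components fit together as follows.

**Algorithm 3.1.**

* *Step 0.* Choose $x_0$, a radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$, a tolerance $\varepsilon\ge0$, and one of the rules (R1), (R2). Set $k=0$.
* *Step 1.* Stop if $z_k+a_k\le\varepsilon$. Otherwise, choose $H_k$.
* *Step 2.* Compute $s$ and $r$ as in Sections 2.1 and 2.2.
* *Step 3.* If $A<\eta_1P$, replace $\Delta$ by $\Delta^+$ and return to Step 2.
* *Step 4.* Set $x_{k+1}=x_k+s$ and $r_k=r$. Update $\Delta$, increase $k$ by one, and return to Step 1.

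For $\varepsilon>0$, an infinite run cannot satisfy (1). In that case, proving (1) for all infinite runs amounts to proving finite termination.

## 4 Global Assumptions

We use the hypotheses of Ref. 1. All iterates and trial points lie in an open convex set $\Omega$, and the following hold.

* **(A1)** $f$ and $C$ are of class $C^2$ on $\Omega$.
* **(A2)** $f$, $C$, and their first and second derivatives are bounded on $\Omega$, and the bases $Z_k$ are bounded.
* **(A3)** The sequence $\{H_k\}$ is bounded.

## 5 Global Convergence Results

We begin with the estimates for a single trial.

**Lemma 5.1.** Assume (A1)–(A3), and use either rule. There are constants $b_1,b_2>0$ such that every trial satisfies
$$
N\gtrsim a_k\delta\gtrsim a_k^2\Delta, \tag{3}
$$
$$
q\le b_1\delta-b_2z_k^2\Delta. \tag{4}
$$
The penalty parameter is increased only when $N>0$, and $P$ is always positive. Every rejected trial satisfies
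$$
P/\Delta\lesssim\big(1+r\|C_k\|+r\Delta^+\big)\Delta^+\lesssim r\Delta^+. \tag{5}
$$

**Proof.** Let $\theta\in(0,1]$ be a sufficiently small constant. Estimate (3) is trivial if $a_k=0$. Otherwise, compare $v$ with $-\theta\delta\,\nabla C_kC_k/a_k$. Since $\delta\le ba_k$,
$$
N\ge2\theta\delta a_k-\theta^2\delta^2\|\nabla C_k\|^2\ge\theta\delta a_k .
$$
Both rules give $\delta\ge a_k\Delta\min\{\tau/a_k,\ b/\Delta_{\max}\}$, and $a_k$ is bounded. This proves (3).

The vector $w=Z_k^T(g_k+H_kv)$ is bounded, and $\Delta^2-\|v\|^2\ge(1-\tau^2)\Delta^2$. We may therefore compare $u$ with $-\theta\Delta w$, which gives
$$
q\le q(v)-\theta\Delta\|w\|^2+\tfrac12\theta^2\Delta^2\|Z_k^TH_kZ_k\|\,\|w\|^2\le q(v)-\tfrac12\theta\Delta\|w\|^2 .
$$
Since $q(v)\lesssim\delta$ and $z_k^2-\|w\|^2\lesssim\delta$, (4) follows.

If $a_k>0$, then $N>0$ and $P\ge rN/2>0$. If $a_k=0$, then $\delta=N=0$, and $z_k>0$ by Step 1. In this case (4) gives $q<0$, so $r$ is unchanged and
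$$
P=-q\ge b_2z_k^2\Delta>0. \tag{6}
$$

Finally, put $L=C_k+\nabla C_k^Ts$. By Taylor's theorem,
$$
\begin{aligned}
P-A&=\big[f(x_k+s)-f_k-q\big]+r\big(C(x_k+s)-L\big)^T\big(C(x_k+s)+L\big)\\
&\lesssim\|s\|^2+r\|s\|^2\big(\|C_k\|+\|s\|\big).
\end{aligned}
$$
A rejected trial has $(1-\eta_1)P<P-A$ and $\alpha_1\|s\|=\Delta^+\le\Delta$. This gives the first bound in (5). The second holds because $r\ge1$, while $\|C_k\|$ and $\Delta^+$ are bounded. $\square$

The next result settles the term $a_k$ in (1), however the penalty parameter behaves. Define
$$
\Psi_k=\frac{f_k-\inf_\Omega f}{r_k}+\|C_k\|^2\ge0 .
$$

**Theorem 5.2.** Assume (A1)–(A3), and use either rule. Each iteration has finitely many trials. In an infinite run, $\Psi_k$ converges, $P_k/r_k\to0$, and $a_k\to0$.

**Proof.** By (3), $P\ge rN/2\gtrsim ra_k^2\Delta$. Hence (5) gives $\Delta^+\gtrsim a_k^2$ after every rejection. If $a_k=0$, then (5) and (6) give $\Delta^+\gtrsim z_k^2/r_{k-1}>0$ instead. Rejections shrink the radius geometrically, so only finitely many can occur at $x_k$.

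The first radius is at least $\Delta_{\min}\gtrsim a_k^2$. Thus every radius tried at $x_k$ satisfies $\Delta\gtrsim a_k^2$. Since $r_{k+1}\ge r_k$,
$$
\Psi_k-\Psi_{k+1}\ge A_k/r_k\ge\eta_1P_k/r_k\gtrsim a_k^4 .
$$
So $\Psi_k$ decreases to a limit, and the left side tends to zero. $\square$

We can now prove the corrected form of Theorem 5.8 of Ref. 1.

**Theorem 5.3.** Assume (A1)–(A3), and consider an infinite run of Algorithm 3.1.

(i) Under the original rule (R1), either (1) holds, or $r_k\to\infty$ and $\|C_k\|$ converges to a positive limit.

(ii) Under the modified rule (R2), (1) holds.

**Proof.** Suppose that (1) fails. Since $a_k\to0$, there is $\zeta>0$ with $z_k\ge\zeta$ for all large $k$. We consider only large $k$.

Put $\gamma=b_2\zeta^2/(2b_1)$, and call a trial *tangential* if $\delta\le\gamma\Delta$. By (4), such a trial has $q\le-b_1\gamma\Delta<0$. Therefore
$$
\text{a tangential trial leaves } r \text{ unchanged and has } P\gtrsim\Delta. \tag{7}
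$$

*Infinitely many iterations contain a nontangential trial.* Otherwise, by (7), $r$ is eventually constant. Then (5) and (7) give $\Delta^+\gtrsim1$ after every rejection, so all radii are bounded away from zero. By (7) again, $P_k/r_k\gtrsim1$, contrary to Theorem 5.2.

Under (R2), however, $\delta/\Delta\le ba_k/\Delta_{\min}\to0$, so eventually every trial is tangential. This contradiction proves (ii).

Now use (R1). The first trial of each iteration is tangential, because $\delta\le ba_k\to0$ and $\Delta\ge\Delta_{\min}$. In an iteration containing a nontangential trial, consider the trial just before the first such one. It is tangential and rejected, and it has $r=r_{k-1}$. Its successor is nontangential, so $\gamma\Delta^+<ba_k$. From (5) and (7) we obtain
$$
1\lesssim a_k+r_{k-1}a_k\big(\|C_k\|+a_k\big). \tag{8}
$$
This holds infinitely often and $a_k\to0$, so the nondecreasing sequence $r_k$ tends to infinity.

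Consider any of the infinitely many iterations in which $r$ increases. By (7), it contains a nontangential trial, so (8) applies. The trial causing the increase has $N>0$, hence $\delta>0$. By (3) and (4), it satisfies
$$
r_{k-1}a_k\delta\lesssim r_{k-1}N\le2q\le2b_1\delta .
$$
Thus $r_{k-1}a_k\lesssim1$, and (8) becomes $1\lesssim a_k+\|C_k\|$. It follows that $\limsup\|C_k\|>0$.

Finally, $\Psi_k$ converges and $r_k\to\infty$, so $\|C_k\|^2$ converges. Its limit is therefore positive, which proves (i). $\square$

In particular, under (A1)–(A3), an infinite run of the original algorithm satisfies (1) whenever $\liminf\|C_k\|=0$ or $\{r_k\}$ is bounded. Neither case requires a condition on the rank of $\nabla C$.

## 6 A Counterexample

The exception in Theorem 5.3(i) does occur. On the open unit disc $\Omega\subset\mathbb R^2$, take
$$
f(x)=g^Tx,\quad g=(-1,0)^T,\qquad C(x)=1+\|x\|^2 .
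$$
Use orthonormal bases $Z_k$ and $H_k=0$; Ref. 1 permits any bounded sequence $\{H_k\}$. Put $t_k=2^{-k}/100$ and $D_k=3t_k/\sqrt2$, and choose
$$
\tau=2/\sqrt5,\quad \alpha_1=\tfrac12,\quad \Delta_{\min}=\Delta_{\max}=D_0,\quad b\ge1,\quad \eta_1\le\tfrac14,\quad \rho\le1,\quad \varepsilon<1/\sqrt{10}.
$$
The parameters $\alpha_2$ and $\eta_2$ may take any admissible values.

**Theorem 6.1.** With these data, rule (R1), and $x_0=t_0(3,1)^T$, Algorithm 3.1 generates
$$
x_k=t_k\big(3,(-1)^k\big)^T,\qquad \frac1{9t_k}\le r_k\le\frac1{7t_k},\qquad z_k=\frac1{\sqrt{10}}
$$
for every $k\ge0$. Assumptions (A1)–(A3) hold, but the algorithm never stops, $r_k\to\infty$, and (1) fails.

**Proof.** We use induction. Suppose that $x_k$ has the stated form and, if $k\ge1$, that $r_{k-1}$ satisfies the stated bounds. Write $t=t_k$ and $\sigma=(-1)^k$, and introduce the orthonormal vectors
$$
e=(3,\sigma)^T/\sqrt{10},\qquad p=(1,-3\sigma)^T/\sqrt{10}.
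$$
Then $C_k=1+10t^2\le1.001$, $\nabla C_k=2\sqrt{10}\,t\,e$, and $Z_k=\pm p$. Hence $z_k=1/\sqrt{10}$, and the algorithm does not stop.

*The trial steps.* Every trial has $\delta\le D_0$, so $\sqrt{10}\,t\delta<0.001$. The linearized constraint thus stays positive on the ball $\|v\|\le\delta$, and the two subproblems give
$$
s=-\delta e+\beta p,\qquad \beta=\sqrt{\Delta^2-\delta^2}\ge\delta/2 .
$$
In particular, $\|s\|=\Delta$, so the radii tried are $D_0,D_1,\dots$ until one is accepted. Moreover,
$$
q=\frac{3\delta-\beta}{\sqrt{10}}\le\frac{5\delta}{2\sqrt{10}},\qquad N=4\sqrt{10}\,t\delta\,\big(C_k-\sqrt{10}\,t\delta\big). \tag{9}
$$
Any new penalty value therefore satisfies
$$
\frac{2q}N+\rho\le\frac1{8(0.999)t}+1<\frac1{7t}.
$$
The inherited value obeys the same bound, so $r\le1/(7t)$ in every trial.

*The radii $D_j$ with $j<k$ are rejected.* Here $\|s\|\ge D_{k-1}=\sqrt{18}\,t$ and $r\ge r_{k-1}\ge1/(18t)$. Thus $\mu=1/(2rC_kt)$ lies in $[3,9]$. Using $C(x_k+s)^2-C_k^2\ge2C_k\big(C(x_k+s)-C_k\big)$, we get
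$$
-A\ge g^Ts+2rC_k\big(2x_k^Ts+\|s\|^2\big)=2rC_k\big(\|s\|^2+y^Ts\big),
$$
where $y=t(6-\mu,\,2\sigma)^T$. Since $\|y\|\le\sqrt{13}\,t<\|s\|$, we have $A<0$, and the trial is rejected.

*The radius $D_k$ is accepted.* Now $\tau\Delta=6t/\sqrt{10}\le ba_k$. Hence $\delta=6t/\sqrt{10}$ and $\beta=\delta/2$, so
$$
s=-\tfrac32t\,(1,\sigma)^T,\qquad x_k+s=t_{k+1}(3,-\sigma)^T .
$$
By (9), $q=3t/2$ and $N=24t^2(1+4t^2)$. Then (2) gives $r\ge2q/N\ge1/(9t)$. Also,
$$
C_k^2-C(x_k+s)^2=15t^2\big(1+\tfrac{25}4t^2\big)\ge\tfrac58N .
$$
Using (2) once more,
$$
A-\tfrac14P\ge\big(\tfrac58rN-q\big)-\tfrac14(rN-q)=\tfrac38(rN-2q)\ge0 .
$$
The trial is accepted, and the induction is complete. All iterates and trial points lie in $\Omega$, where (A1)–(A3) clearly hold. $\square$

The example does not depend on (EQ) being infeasible. Subtracting $\max\{0,\|x\|^2-1\}^3$ from $C$ gives a twice continuously differentiable constraint that vanishes on a circle, and it leaves the run unchanged.

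## 7 Concluding Remarks

Inequality (8) shows why the full-rank argument does not carry over to Lemma 5.5 of Ref. 1. An increase of the penalty parameter bounds $r_{k-1}a_k$, whereas the error in the predicted reduction involves $r_{k-1}\|C_k\|$. Uniform linear independence makes these two quantities comparable. In the example, the first stays bounded and the second diverges.

Under (A1)–(A3), the original algorithm can violate (1) only when the penalty parameter diverges and $\|C_k\|$ tends to a positive limit. Even then, $\nabla C_kC_k\to0$ by Theorem 5.2.

Rule (R2) restores the full conclusion under the same assumptions, and it agrees with (R1) on the first trial of every iteration. We have not studied its numerical performance or its local rate of convergence.

## References

1. El-Alem, M. M., *Global Convergence without the Assumption of Linear Independence for a Trust-Region Algorithm for Constrained Optimization*, Journal of Optimization Theory and Applications, Vol. 87, pp. 563–577, 1995.
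2. Omojokun, E. O., *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints*, PhD Thesis, University of Colorado, Boulder, 1989.
3. Dennis, J. E., El-Alem, M. M., and Maciel, M. C., *A Global Convergence Theory for General Trust-Region-Based Algorithms for Equality Constrained Optimization*, SIAM Journal on Optimization, Vol. 7, pp. 177–207, 1997.
4. El-Alem, M. M., *A Global Convergence Theory for Dennis, El-Alem, and Maciel's Class of Trust-Region Algorithms for Constrained Optimization without Assuming Regularity*, SIAM Journal on Optimization, Vol. 9, pp. 965–990, 1999.
5. Gomes, F. A. M., Maciel, M. C., and Martínez, J. M., *Nonlinear Programming Algorithms Using Trust Regions and Augmented Lagrangians with Nonmonotone Penalty Parameters*, Mathematical Programming, Vol. 84, pp. 161–200, 1999.
6. Byrd, R. H., Gilbert, J. C., and Nocedal, J., *A Trust Region Method Based on Interior Point Techniques for Nonlinear Programming*, Mathematical Programming, Vol. 89, pp. 149–185, 2000.
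7. Berahas, A. S., Curtis, F. E., O'Neill, M. J., and Robinson, D. P., *A Stochastic Sequential Quadratic Optimization Algorithm for Nonlinear Equality Constrained Optimization with Rank-Deficient Jacobians*, arXiv:2106.13015, 2021.
8. O'Neill, M. J., and Tang, A., *Complexity of an Inexact Stochastic SQP Algorithm for Equality Constrained Optimization*, arXiv:2604.14351, 2026.
9. Sun, S., and Nocedal, J., *A Trust-Region Algorithm for Noisy Equality Constrained Optimization*, arXiv:2411.02665, 2024.
10. Powell, M. J. D., *Convergence Properties of a Class of Minimization Algorithms*, Nonlinear Programming 2, Academic Press, New York, pp. 1–27, 1975.
11. Toint, Ph. L., *Nonlinear Stepsize Control, Trust Regions and Regularizations for Unconstrained Optimization*, Optimization Methods and Software, Vol. 28, pp. 82–95, 2013.
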